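# Second Order Working Set Selection Converges at a Rate Independent of the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Chen, and Lin (2005) asked whether their second order working set selection, the rule used in LIBSVM, has provably better convergence rates than the maximal violating pair. We prove that it does for least squares and L2-loss support vector machines (SVMs) with a Matérn kernel of any order, when the number $l$ of examples is large. Let $\kappa$ be the largest curvature of a pair relative to the smallest possible one. It grows linearly with the regularization parameter. For least squares SVMs, reducing the objective gap by a factor $\delta$ takes $\Theta(l\log(\kappa/\delta))$ iterations in the worst case. The maximal violating pair takes $\Theta(\kappa l\log(1/\delta))$, and a full check of all pairs takes $\Theta(l\log(1/\delta))$. The asymptotic rate that we obtain depends neither on the regularization parameter nor on the kernel. The main step holds for every universal kernel: almost all untruncated steps of the second order selection use two neighboring examples.

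**Keywords:** support vector machines, sequential minimal optimization, working set selection, convergence rates

## 1. Introduction

Let $x_1,\dots,x_l$ lie in a compact set $X\subset\mathbb R^d$, and let $K$ be a continuous positive semi-definite kernel on $X$. We consider the dual problem

$$
\min_\beta\ f(\beta)=\tfrac12\beta^TQ\beta-y^T\beta\qquad\text{subject to}\qquad L_t\le\beta_t\le U_t,\quad \sum_t\beta_t=0, \tag{1}
$$

where $Q=[K(x_s,x_t)]+\nu I$ and $\nu>0$. Two cases are of interest.

- **(LS)** There are no bounds, and $y$ and the feasible starting point are arbitrary. This is the least squares SVM, or kernel ridge regression with a bias, with regularization parameter $1/(2\nu)$.
- **(SV)** We have $y_t=\pm1$, the bounds are $0\le y_t\beta_t\le C$, and the starting point is $0$. For $C=\infty$ this is the L2-loss SVM with regularization parameter $1/(2\nu)$. For finite $C$ it is the standard SVM with a diagonal shift, which may be arbitrarily small.

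Write $\beta^*$ for the solution, $E(\beta)=f(\beta)-f(\beta^*)$ for the gap, and $g=y-Q\beta$ for the negative gradient. Define

$$
I_{\rm up}=\{t:\beta_t<U_t\},\quad I_{\rm low}=\{t:\beta_t>L_t\},\quad m=\max_{I_{\rm up}}g_t,\quad M=\min_{I_{\rm low}}g_t,\quad v=m-M,
$$

and put $a_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$ and $b_{ij}=g_i-g_j$. Sequential minimal optimization (SMO) (Platt, 1998) has the following form.

**Algorithm 1 (SMO)**

1. If $v\le\epsilon$, stop.
2. Select $i\in I_{\rm up}$ and $j\in I_{\rm low}$ with $b_{ij}>0$.
3. Let $\lambda=\min\{b_{ij}/a_{ij},\,U_i-\beta_i,\,\beta_j-L_j\}$. Add $\lambda$ to $\beta_i$, subtract it from $\beta_j$, and return to Step 1.

A step is *full* if $\lambda=b_{ij}/a_{ij}$, and *truncated* otherwise. In case (LS) all steps are full.

Fan et al. (2005) introduced a selection that uses the curvatures $a_{ij}$. In their experiments it needed far fewer iterations than the maximal violating pair, especially for difficult parameters, and checking all pairs saved only another 20% to 30%. They left open a proof that its convergence rate is better. We prove asymptotic versions of both observations for the unmodified selection.

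Section 2 recalls the selections and states the new rates. Section 3 shows that the selected pairs are neighbors, and Section 4 deduces the rates. Section 5 gives lower bounds and compares three selections. Section 6 discusses what remains open.

## 2. Existing Selections and New Rates

### 2.1 Existing Selections

**WSS 1 (Maximal violating pair; Keerthi et al., 2001).** Take $i\in I_{\rm up}$ with $g_i=m$ and $j\in I_{\rm low}$ with $g_j=M$.

**WSS 2 (Second order selection; Fan et al., 2005).** Take the same $i$. Among $j\in I_{\rm low}$ with $b_{ij}>0$, maximize $b_{ij}^2/a_{ij}$.

**Full check.** Maximize $b_{ij}^2/a_{ij}$ over all pairs allowed in Step 2.

The first two cost $O(l)$ per iteration, while the third examines $O(l^2)$ pairs.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $X$. Norms and inner products of functions are those of $H$ unless marked otherwise. Set

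$$
\rho(x,x')=\|K(x,\cdot)-K(x',\cdot)\|,\qquad \kappa=1+\frac{\max_{X\times X}\rho^2}{2\nu}.
$$

Then $a_{ij}=2\nu+\rho(x_i,x_j)^2$ lies between $2\nu$ and $2\nu\kappa$.

Linear convergence of WSS 1 and WSS 2 follows from Chen et al. (2006) and List and Simon (2009). These analyses cover both rules by one argument and do not separate them. Without bounds, Ramesh et al. (2023) give an explicit rate for WSS 1, which here amounts to $O(\kappa l\log(1/\delta))$ iterations. Recent bounds for cyclic coordinate descent (Gladin and Ibodova, 2026) concern problems without the equality constraint.

For least squares SVMs, the practical advantage of second order selection was reported by Bo et al. (2007) and López and Suykens (2011). Steinwart et al. (2011) explicitly search among nearest neighbors for the second index. We know of no published bound showing that WSS 2 avoids the factor $\kappa$.

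The difficulty is that the first index is chosen without any geometric information. It may have no useful partner nearby, so a single iteration of WSS 2 can gain $\kappa$ times less than one of the full check. An improved bound must therefore be amortized over many iterations.

### 2.2 New Rates

We consider sequences of problems with $l\to\infty$, while $X,K,\nu,C$ and the accuracy stay fixed. A *ball* is the intersection of $X$ with an open Euclidean ball centered in $X$.

**Definition 1** *The kernel is* universal *if $H$ is dense in $C(X)$. It is* local *if, for every real $\chi\in C_c^\infty(\mathbb R^d)$, the restriction of $\chi$ belongs to $H$, multiplication by $\chi$ is a bounded operator $\mathsf M_\chi$ on $H$, and $\mathsf M_\chi-\mathsf M_\chi^*$ is compact.*

Local kernels are universal. All Matérn kernels, including $\exp(-\gamma\|x-x'\|_2)$, are local on every compact $X$ (Appendix A).

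**Definition 2** *The data are* spread *if every ball contains $\Omega(l)$ examples. Data with labels $\pm1$ are* overlapping *if every ball contains a set $S$ of $\Omega(l)$ examples with*

$$
\sum_{t\in S}y_t=0\qquad\text{and}\qquad\Big\|\sum_{t\in S}y_tK(x_t,\cdot)\Big\|^2=o(l).
$$

*The constants may depend on the ball.*

Independent samples from any distribution with support $X$ are spread. If also $0<P(y=1\mid x)<1$, the results for overlapping data hold with probability tending to one (Appendix B).

In statements about $k\to\infty$, the algorithm is run with $\epsilon=0$.

**Theorem 3** *Consider case (LS) with a local kernel and spread data, and fix $0<\delta<1$. For all large $l$, all $y$ and all starting points, WSS 2 reaches $E(\beta^k)\le\delta E(\beta^0)$ within*

$$
2\,l\ln(5\kappa/\delta)
$$

*iterations. Moreover, uniformly in $y$ and the starting point,*

$$
\limsup_{k\to\infty}E(\beta^k)^{1/k}\le\exp\Big(-\frac{2-o(1)}{l}\Big). \tag{2}
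$$

For $K=0$ the elementary bound on the contraction factor is $1-2/l$. Thus (2) gives, to leading order, the same guarantee as if the kernel matrix were absent.

**Theorem 4** *Consider case (SV) with a local kernel and overlapping data.*

1. *Fix $0<\epsilon\le1$. For all large $l$, WSS 2 takes at most $2\,l\ln(11\kappa/\epsilon^2)$ full steps before stopping.*
2. *Let $C=\infty$ and assume that the solution satisfies strict complementarity. Then (2) holds with $l$ replaced by the number of support vectors.*

Part 2 counts all iterations. For L2-loss SVMs it makes explicit the asymptotic rate in Theorem 6 of Fan et al. (2005), under the same nondegeneracy condition.

The mechanism behind both theorems needs neither a local kernel nor an assumption on the positions of the data.

**Theorem 5** *Let $K$ be universal, for example the RBF kernel. Let $|y_t|\le1$ and $\beta^0=0$, and fix $\epsilon,r>0$. Before stopping, WSS 2 takes only $o(l)$ full steps with $\rho(x_i,x_j)\ge r$.*

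## 3. Theoretical Properties of the Selected Pairs

### 3.1 Basic Inequalities

Replacing $(\beta,K,\nu,f)$ by $(2\nu\beta,\,K/(2\nu),\,1/2,\,2\nu f)$, and scaling the bounds accordingly, changes neither $g$, $\kappa$, nor the selected pairs. In Sections 3 and 4 we therefore assume

$$
\nu=\tfrac12,\qquad a_{ij}=1+\rho(x_i,x_j)^2\le\kappa .
$$

For a vector $d$ let $w_d=\sum_td_tK(x_t,\cdot)$, so that $\|d\|_Q^2:=d^TQd=\|w_d\|^2+\frac12\|d\|_2^2$.

We often use the following *sign rule*: if $\beta,\beta'$ are feasible and $\beta'_t>\beta_t$, then $t\in I_{\rm up}(\beta)\cap I_{\rm low}(\beta')$. At a non-optimal point, with $e=\beta^*-\beta$, it gives

$$
E=g^Te-\tfrac12\|e\|_Q^2\le\sum_t\big(\tfrac v2|e_t|-\tfrac14e_t^2\big)\le lv^2/4. \tag{3}
$$

A *run* is a sequence $\beta^0,\dots,\beta^T$ generated by WSS 2 with $E(\beta^0)\le l$ and $v_k>\epsilon$ for all $k\le T$. The first condition holds if $\beta^0=0$ and $|y_t|\le1$, because $f\ge-\|y\|_2^2$. All estimates below are uniform in $T$.

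Step $k$ uses the pair $i_k,j_k$ and has values $a_k,b_k,\rho_k,\lambda_k$. Put

$$
s_k=b_k/\sqrt{a_k},\qquad \gamma_k=f(\beta^k)-f(\beta^{k+1})=\lambda_kb_k-\tfrac12\lambda_k^2a_k,\qquad\sigma=\epsilon/\sqrt\kappa .
$$

A full step has $\gamma_k=s_k^2/2$. The two choices made by WSS 2 imply

$$
g^k_t-g^k_{t'}\le s_k\sqrt{1+\rho(x_{i_k},x_{t'})^2}\qquad(t\in I_{\rm up},\ t'\in I_{\rm low}). \tag{4}
$$

Consequently

$$
\sigma<\frac{v_k}{\sqrt\kappa}\le s_k\le b_k\le v_k,\qquad \lambda_k\sqrt{a_k}\le s_k,\qquad \tfrac12\lambda_kb_k\le\gamma_k\le\lambda_kb_k,\qquad\sum_k\gamma_k\le l. \tag{5}
$$

An interval $[p,q]$ consists of the steps $p\le k<q$. For such an interval write

$$
d=\beta^q-\beta^p,\qquad G=G[p,q]=\sum\gamma_k,\qquad\Lambda=\sum\lambda_k,\qquad\hat g_t=g^p_t-M(\beta^p).
$$

The sign rule gives $d_t\hat g_t\le v_p(d_t)_+$. Hence

$$
G+\tfrac12\|d\|_Q^2=\sum_td_t\hat g_t\le v_p\Lambda,\qquad\sum_t|d_t\hat g_t|\le2v_p\Lambda,\qquad\|d\|_1\le2\Lambda\le\frac{4G}\sigma . \tag{6}
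$$

Call $\mu$ a *$V$-threshold* of $\beta$ if $g\ge\mu$ on $I_{\rm low}$ and $g\le\mu+V$ on $I_{\rm up}$. If $v\le V$, then $M(\beta)$ is one. The solution has a $0$-threshold $b^*$. For $V$-thresholds $\mu,\mu'$ of distinct points $\beta,\beta'$, the sign rule gives

$$
|\mu-\mu'|\le V+\|Q(\beta-\beta')\|_\infty\le V+\max_t\sqrt{Q_{tt}}\;\|\beta-\beta'\|_Q. \tag{7}
$$

For $Z\subset X$, let $R_Z(k)$ be the largest value of $g_t^k-g^k_{t'}$ with $t\in I_{\rm up}$, $t'\in I_{\rm low}$ and $x_t,x_{t'}\in Z$. It is zero if there is no positive such value. Let $\mu$ be the minimum of $m(\beta^k)$ and all $g^k_{t'}$ with $t'\in I_{\rm low}$, $x_{t'}\in Z$. Then $M(\beta^k)\le\mu\le m(\beta^k)$, and for $x_t\in Z$,

$$
g^k_t\ge\mu\ \text{ if }t\in I_{\rm low},\qquad g^k_t\le\mu+R_Z(k)\ \text{ if }t\in I_{\rm up}. \tag{8}
$$

We also need two scalar inequalities. For $J,z\ge0$ define $\varphi_J(z)=\frac14z\min\{z,\frac32J\}$. This function is superadditive in $z$, since $\varphi_J(z)/z$ is nondecreasing.

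**Lemma 6**

1. *For $J,z,z'\ge0$,*
$$J(z-z')_+-\tfrac14(z-z')^2\le Jz-\varphi_J(z)-\varphi_J(z').$$
2. *Consider a step with values $\lambda,s,\rho,\gamma$. If $J\ge0$, $J'\ge J/(1+\rho)$ and $\bar s\ge\max\{J,s\}$, then*
$$\lambda J-\varphi_J(\lambda)-\varphi_{J'}(\lambda)\le\gamma-\frac{\gamma\rho^4}{8\kappa^2}+\lambda(\bar s-s).$$

**Proof** Part 1 says that $\varphi_J(z)+\varphi_J(z')\le J\min\{z,z'\}+(z-z')^2/4$. By symmetry assume $h=z-z'\ge0$. If $z\le2J$, the left side is at most $zz'/2+h^2/4\le Jz'+h^2/4$. If $z>2J$, it is at most $3J(2z'+h)/8$. Since $z'>2J-h$, the right side exceeds this by at least $(2J^2-\frac52Jh+h^2)/4\ge0$.

In part 2 we may replace $J'$ by $J/(1+\rho)$. The left side is then increasing in $J$, because $\varphi_J(\lambda)$ has slope at most $3\lambda/8$ in $J$. At $J=\bar s$ both values of $\varphi$ equal $\lambda^2/4$, since $\frac32\bar s\ge\frac32\lambda\sqrt a\ge\lambda(1+\rho)$, where $a=1+\rho^2$. So the left side is at most $\lambda\bar s-\lambda^2/2$. Finally, by (5),

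$$
\gamma-\Big(\lambda s-\frac{\lambda^2}2\Big)=\lambda(\sqrt a-1)\Big(s-\lambda\frac{\sqrt a+1}2\Big)\ge\lambda s\frac{(\sqrt a-1)^2}{2\sqrt a}\ge\frac{\gamma\rho^4}{8\kappa^2}.\qquad\blacksquare
$$

We will show that, over suitable intervals, the total decrease is essentially at most the sum of the left sides in part 2. The total decrease is also exactly $\sum\gamma_k$. Hence the terms $\gamma_k\rho_k^4$ must be small.

### 3.2 Dividing a Run into Blocks

Let $K$ be universal and fix $0<\eta<1$. Constants in $O(\cdot)$ do not depend on $\eta$ or $l$. Terms $o(\cdot)$ are taken as $l\to\infty$ with $\eta$ fixed.

**Calm times.** Let $N=\lceil4\sqrt\kappa/\eta\rceil$ and $V_h=2^h\sqrt{\kappa/\eta}$ for $1\le h\le N$. By (5),

$$
\sum_{h=1}^NV_h\sum_{k:\,v_k>V_h}\lambda_k\le2\sum_kv_k\lambda_k\le4\sqrt\kappa\,l .
$$

So one of these numbers, $V\le\bar V:=V_N$, satisfies

$$
V\sum_{k:\,v_k>V}\lambda_k\le\eta l. \tag{9}
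$$

Call time $k$ and step $k$ *calm* if $v_k\le V$. A full step that is not calm has $\gamma_k\ge V^2/(2\kappa)\ge1/\eta$, so there are at most $\eta l$ of them. We discard the parts of the run before the first and after the last calm time, or the whole run if it has none. This loses at most one calm step. From now on, times $0$ and $T$ are calm.

**Cells and scales.** Take a smooth partition of unity $\psi_1,\dots,\psi_n$ on $X$ such that each cell $Z_c=\{x\in X:\psi_c(x)>0\}$ is nonempty and has $\rho$-diameter at most $\eta$. Let $B$ be a large constant depending only on $K,\sigma,\bar V$, and let $L>n\bar V/\eta$ be an integer. For large $l$ we choose scales

$$
\bar V^2/\eta\le\Gamma_0<\Gamma_1<\dots<\Gamma_L\le l
$$

such that any two consecutive scales $\Gamma'<\Gamma$ satisfy:

- **(S1)** $nB\sqrt{\Gamma'\Gamma}\le\eta\Gamma$.
- **(S2)** Every function $u=\sum_c\psi_c(w_c+\tau_c)$ with $w_c\in H$, $\tau_c\in\mathbb R$ and $\|w_c\|,|\tau_c|\le B\sqrt{\Gamma'}$ is within $\eta$, in the supremum norm, of some $\tilde u\in H$ with $\|\tilde u\|^2\le\eta\Gamma$.

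For fixed $\Gamma'$ these functions $u$ are bounded and equicontinuous. By the Arzelà–Ascoli theorem and universality, finitely many elements of $H$ approximate all of them. So the scales can be chosen successively, independently of $l$.

For a local kernel, $u$ itself lies in $H$ and has norm at most a constant times $\sqrt{\Gamma'}$. Then (S1) and (S2) hold with $\tilde u=u$ whenever $\Gamma/\Gamma'$ is a large enough constant. In that case the scales may be taken proportional to $l$, with $\Gamma_L/l$ as small as we wish.

**Blocks.** We use a pigeonhole argument over scales, as in proofs of regularity lemmas. Starting from a calm time $p$, put

$$
R_c^{(h)}=\min\{R_{Z_c}(k):\ k\ge p\text{ calm},\ G[p,k]\le\Gamma_h\}.
$$

These numbers lie in $[0,V]$ and are nonincreasing in $h$. Hence some $1\le h\le L$ satisfies

$$
R_c^{(h-1)}\le R_c^{(h)}+\eta\qquad\text{for all }c. \tag{10}
$$

Let $q$ be the last calm time with $G[p,q]\le\Gamma_h$. We call $[p,q]$ a *block* of scale $\Gamma_h$. If $q<T$, the interval from $q$ to the next calm time is a *link*, and the next block starts at its end. The first block starts at time $0$.

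A block and its link together decrease $f$ by more than the scale of the block. So there are at most $l/\Gamma_0$ links, and the scales of all blocks sum to at most $2l$. Each link has one calm step, with $\lambda_k\le V$. For a block $I$ of scale $\Gamma$ define

$$
\mathcal E_I=\eta\Gamma+V\sum_{k\in I,\ v_k>V}\lambda_k .
$$

From (6) and (9),

$$
\sum_{\rm blocks}\mathcal E_I\le3\eta l,\qquad\sum_{\rm links}G\le\sum_{\rm links}V\Lambda\le2\eta l. \tag{11}
$$

### 3.3 The Decrease within a Block

**Lemma 7** *For each block $I=[p,q]$ there is a function $u$ as in (S2) with the following properties. Put $D_t=(\hat g_t-u(x_t))d_t-d_t^2/4$. Then*

$$
\|w_d\|^2+\sum_{k\in I}\gamma_k\rho_k^4=O(\mathcal E_I), \tag{12}
$$

*and for every $\omega\in H$,*

$$
\Big|\sum_t\omega(x_t)D_t-\sum_{k\in I}\omega(x_{i_k})\gamma_k\Big|\le O(\|\omega\|_\infty\mathcal E_I)+\|\omega\|\sum_{k\in I}\gamma_k\rho_k. \tag{13}
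$$

**Proof** Let $\Gamma=\Gamma_h$, $\Gamma'=\Gamma_{h-1}$ and $R_c=R_c^{(h-1)}$. Let $k_c$ attain the minimum defining $R_c$, and let $\mu_c$ be the number in (8) for $Z_c$ at time $k_c$. Define

$$
d^c=\beta^{k_c}-\beta^p,\qquad u=\sum_c\psi_c\,\big(w_{d^c}+\mu_c-M(\beta^p)\big).
$$

By (6), $\|d^c\|_1\le4\Gamma'/\sigma$, $\|d^c\|_Q^2\le4V\Gamma'/\sigma$ and $\|d\|_Q^2\le4V\Gamma/\sigma$. With (7), these bounds show that $u$ is as in (S2) when $B$ is large. Therefore

$$
\sum_tu(x_t)d_t\le\|\tilde u\|\|w_d\|+\eta\|d\|_1\le\tfrac14\|w_d\|^2+O(\eta\Gamma).
$$

By (6), $G=\sum_tD_t+\sum_tu(x_t)d_t-\frac12\|w_d\|^2$, and so

$$
G+\tfrac14\|w_d\|^2\le\sum_tD_t+O(\eta\Gamma). \tag{14}
$$

*Bounding $D_t$.* Put $\tilde g^c_t=g^{k_c}_t-\mu_c$. Then $\hat g_t-u(x_t)=\sum_c\psi_c(x_t)(\tilde g^c_t+d^c_t/2)$. For $x_t\in Z_c$, the sign rule and (8) give $\tilde g^c_t(d_t-d^c_t)\le R_c(d_t-d^c_t)_+$. Hence

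$$
(\tilde g_t^c+d_t^c/2)\,d_t\le R_c(d_t)_++\zeta_t^c,\qquad \zeta_t^c:=V|d_t^c|+|\tilde g_t^cd_t^c|+\tfrac12|d_t^cd_t| .
$$

For every $t$, the sign rule also gives $\tilde g^c_td^c_t\ge-V|d^c_t|$. Moreover,

$$\sum_t\tilde g^c_td^c_t=G[p,k_c]-\tfrac12\|d^c\|_Q^2\le\Gamma'.$$

It follows that

$$
\sum_t\zeta^c_t\le3V\|d^c\|_1+\Gamma'+\|d^c\|_Q\|d\|_Q\le B\sqrt{\Gamma'\Gamma}.
$$

By (S1), the numbers $\zeta_t=\sum_c\zeta^c_t$ have sum at most $\eta\Gamma$.

Let $\rho(x,Z_c)$ denote the distance from $x$ to the cell, and define

$$
J_t=\max_c\frac{R_c}{\sqrt{1+\rho(x_t,Z_c)^2}} .
$$

Since $R_c\le J_t$ when $x_t\in Z_c$, we have $D_t\le J_t(d_t)_+-d_t^2/4+\zeta_t$. Apply Lemma 6(1) to the total amounts added to and removed from $\beta_t$ in the block, and then use superadditivity. This gives

$$
D_t\le P_t+\zeta_t,\qquad P_t:=\sum_{k\in I:\,i_k=t}\big(\lambda_kJ_t-\varphi_{J_t}(\lambda_k)\big)-\sum_{k\in I:\,j_k=t}\varphi_{J_t}(\lambda_k). \tag{15}
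$$

*Regrouping by steps.* We have $\sum_tP_t=\sum_{k\in I}\pi_k$, where

$$\pi_k=\lambda_kJ_{i_k}-\varphi_{J_{i_k}}(\lambda_k)-\varphi_{J_{j_k}}(\lambda_k).$$

The inequality $\sqrt{1+(z+z')^2}\le(1+z')\sqrt{1+z^2}$, valid for $z,z'\ge0$, shows that $J_{j_k}\ge J_{i_k}/(1+\rho_k)$. If $k\in I$ is calm, the same inequality with (10) and (4) gives

$$
R_c-\eta\le R_{Z_c}(k)\le(1+\eta)s_k\sqrt{1+\rho(x_{i_k},Z_c)^2}\qquad\text{for all }c.
$$

Thus $J_{i_k}\le(1+\eta)s_k+\eta$. For other steps we have $J_{i_k}\le V$. Apply Lemma 6(2) with $\bar s=(1+\eta)s_k+\eta$ or $\bar s=s_k+V$, respectively. Using (5), we obtain

$$
\pi_k\le\gamma_k-\frac{\gamma_k\rho_k^4}{8\kappa^2}+\zeta'_k,\qquad\zeta_k'\ge0,\qquad\sum_{k\in I}\zeta'_k=O(\mathcal E_I). \tag{16}
$$

*Conclusion.* Combine (14), (15) and (16), and cancel $G=\sum_{k\in I}\gamma_k$. This proves (12). It also shows that the total slack in (15) and (16) is $O(\mathcal E_I)$. Hence

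$$
\sum_t|D_t-P_t|+\sum_{k\in I}|\pi_k-\gamma_k|=O(\mathcal E_I).
$$

Finally,

$$
\sum_t\omega(x_t)P_t=\sum_{k\in I}\Big[\omega(x_{i_k})\pi_k+\big(\omega(x_{i_k})-\omega(x_{j_k})\big)\varphi_{J_{j_k}}(\lambda_k)\Big].
$$

Here $|\omega(x_{i_k})-\omega(x_{j_k})|\le\|\omega\|\rho_k$ and $\varphi_{J_{j_k}}(\lambda_k)\le\lambda_k^2/4\le\gamma_k$. This proves (13). ∎

**Proof of Theorem 5** Every full step has $\gamma_k\ge\sigma^2/2$. By (11) and (12), blocks contain $O(\eta l/r^4)$ full steps with $\rho_k\ge r$, and links contain $O(\eta l)$ full steps. At most $\eta l+1$ full steps were discarded, and the step that reaches the stopping condition adds one. Since $\eta$ is arbitrary, the count is $o(l)$. ∎

## 4. Convergence Rates

Neighboring pairs do not by themselves imply fast convergence. WSS 2 may work in a region that is nearly optimal while the gap remains large elsewhere. To limit such work, we divide the gap among regions.

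In this section $K$ is local. The data are spread in case (LS) and overlapping in case (SV).

**Lemma 8** *Let $A$ be a fixed compact operator on $H$. Uniformly over iterates $\beta$ of runs with $v\le\bar V$, the error $e=\beta^*-\beta$ satisfies $\|Aw_e\|=o(\sqrt l)$.*

**Proof** We first show that $\max_Xw_e-\min_Xw_e=o(\sqrt l)$. Fix $h>0$ and cover $X$ by finitely many balls of $\rho$-diameter at most $h$. Below, "bounded" means bounded independently of $l$, for fixed $h$ and $\bar V$.

In case (LS), $w_e(x_t)=g_t-b^*-e_t/2$, and $\|e\|_Q^2\le2l$. Each ball has $\Omega(l)$ examples, so it contains one with $e_t$ bounded. Thus the oscillation of $w_e$ is at most a bounded term plus $2h\sqrt{2l}$, and $h$ is arbitrary.

In case (SV), let $\beta$ be either the iterate or $\beta^*$, with $\bar V$-threshold $\mu$. Put $\alpha_t=y_t\beta_t$ and $\xi_t=y_t(w_\beta(x_t)+\mu)$. From $f(\beta)\le0$ we get

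$$
\|\alpha\|_2^2\le16l,\qquad\sum_t\alpha_t\le4l,\qquad\|w_\beta\|^2\le8l. \tag{17}
$$

Since $y_t(g_t-\mu)=1-\xi_t-\alpha_t/2$, we have $\xi_t\le1+\bar V$ whenever $\alpha_t>0$. We also have $\alpha_t\ge\min\{C,2\}$ whenever $\xi_t\le-\bar V$. Now $\sum_t\alpha_t\xi_t=\|w_\beta\|^2\ge0$, so for $z\ge\bar V$,

$$
\#\{t:\xi_t\le-z\}\le\frac{4(1+\bar V)\,l}{z\min\{C,2\}}.
$$

Each ball contains $\Omega(l)$ examples of each label. For a bounded $z$, it therefore contains an example of each label with $\xi_t>-z$. Hence $|w_\beta+\mu|\le z+h\sqrt{8l}$ on $X$. Subtracting the results for the two choices of $\beta$ proves the claim.

The functions $w_e/\sqrt l$ are bounded in $H$, and weak convergence implies pointwise convergence. So every weak limit is a constant function. It is also orthogonal to $1\in H$, because $\langle w_e,1\rangle=\sum_te_t=0$. Thus every weak limit is zero, and compactness of $A$ finishes the proof. ∎

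Taking $A$ of rank one gives $\sum_t\omega(x_t)e_t=o(\sqrt l)$ for each fixed $\omega\in H$. Write $\omega_t=\omega(x_t)$ and define the *local gap*

$$
E_\omega(\beta)=\sum_t\omega_te_t\Big(g_t-b^*-\tfrac12(Qe)_t\Big).
$$

It is linear in $\omega$ and equals $E$ for $\omega=1$.

**Lemma 9** *Let $\omega=\chi^2$ for a fixed smooth $\chi$, and let $Z=\{x\in X:\chi(x)\ne0\}$. Uniformly over times $p\le q$ with $v_p,v_q\le\bar V$,*

$$
-o(l)\le E_\omega(\beta^p)\le\tfrac14R_Z(p)^2\sum_t\omega_t+o(l), \tag{18}
$$

$$
E_\omega(\beta^q)-E_\omega(\beta^p)=-\sum_t\omega_t\big(\hat g_td_t-\tfrac14d_t^2\big)+\tfrac12\langle w_d,\omega w_d\rangle+o(l). \tag{19}
$$

**Proof** Let $e=\beta^*-\beta^p$. By Lemma 8,

$$
\sum_t\omega_te_tw_e(x_t)=\langle\mathsf M_\chi^*w_e,\mathsf M_\chi w_e\rangle=\|\chi w_e\|^2+o(l).
$$

Hence $\sum_t\omega_te_t(Qe)_t\ge\frac12\sum_t\omega_te_t^2-o(l)$. With $g^*=y-Q\beta^*$, we have $g^p=g^*+Qe$ and $e_t(g^*_t-b^*)\ge0$. This gives the lower bound in (18).

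For the upper bound take $\mu$ from (8). By (7), $|\mu-b^*|=O(\sqrt l)$ for large $l$. So replacing $b^*$ by $\mu$ changes $E_\omega$ by $o(l)$, and the same is true for $\mu+R_Z(p)/2$. The sign rule then gives

$$
E_\omega(\beta^p)\le\sum_t\omega_t\big(\tfrac12R_Z(p)|e_t|-\tfrac14e_t^2\big)+o(l),
$$

which implies (18).

Expanding the definition with $e-d$ in place of $e$ gives the identity

$$
E_\omega(\beta^q)-E_\omega(\beta^p)=-\sum_t\omega_td_t(g_t^p-b^*)+\tfrac12\sum_t\omega_td_t(Qd)_t+\tfrac12\langle w_d,(\mathsf M_\omega-\mathsf M_\omega^*)w_e\rangle .
$$

The vector $d$ is the difference of two errors covered by Lemma 8. So $\|w_d\|=O(\sqrt l)$ and $\sum_t\omega_td_t=o(\sqrt l)$. The last term is therefore $o(l)$, and replacing $b^*$ by $M(\beta^p)$ costs $o(l)$. This proves (19). ∎

**Theorem 10** *For each fixed $0<r\le1$, the number of full steps in a run is at most*

$$
\frac{1+3r}2\;l\,\ln\Big(2+\frac{8\kappa}{r\epsilon^2}\Big)+o(l).
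$$

**Proof** Before choosing $\eta$, fix finitely many smooth functions $\chi_c$ with $\sum_c\chi_c^2=1$ on $X$, each nonzero on a nonempty subset of $X$ of $\rho$-diameter at most $r$. In this proof the index $c$ refers to this partition. Put

$$
l_c=\sum_t\chi_c(x_t)^2=\Omega(l),\qquad E_c=E_{\chi_c^2},\qquad\vartheta=r\sigma^2/4 .
$$

Now choose $\eta$, and form blocks with scales proportional to $l$. The number of blocks and links is then bounded independently of $l$, so their $o(l)$ errors may be added.

At calm times define

$$
\Phi(k)=\sum_cl_c\ln\big(E_c(\beta^k)/l_c+\vartheta\big).
$$

By (18), each argument of the logarithm is at least $\vartheta/2$ for large $l$. By Jensen's inequality, $\Phi(0)\le l\ln(1+\vartheta)$. Hence

$$
\Phi(0)-\Phi(T)\le l\ln(2+2/\vartheta). \tag{20}
$$

For a block or link $[p,q]$, concavity gives

$$
\Phi(q)-\Phi(p)\le E_\omega(\beta^q)-E_\omega(\beta^p),\qquad\omega:=\sum_c\frac{\chi_c^2}{E_c(\beta^p)/l_c+\vartheta}.
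$$

The coefficients of $\omega$ lie in $(0,2/\vartheta]$. So $\|\omega\|_\infty$, $\|\omega\|$ and $\|\mathsf M_\omega\|$ are $O(1)$, and (19) applies by linearity.

On a link, (19) and (6) bound the change by $O(V\Lambda)+o(l)$. On a block, the right side of (19) equals

$$
-\sum_t\omega_tD_t-\langle w_d,\omega u\rangle+\tfrac12\langle w_d,\omega w_d\rangle+o(l).
$$

Both inner products are $O(\mathcal E_I)$, by (12) and $\|u\|^2\le\eta\Gamma$. We estimate the first sum by (13). By Hölder's inequality, (11) and (12), the sum of $\gamma_k\rho_k$ over all blocks is $O(\eta^{1/4}l)$. Adding all blocks and links yields

$$
\sum_{\text{blocks }I}\ \sum_{k\in I}\omega(x_{i_k})\gamma_k\le\Phi(0)-\Phi(T)+O(\eta^{1/4}l)+o(l), \tag{21}
$$

where each block uses its own $\omega$. All terms on the left are nonnegative.

Consider a calm full step $k$ in a block $[p,q]$. By (19) and (6),

$$|E_c(\beta^k)-E_c(\beta^p)|\le O(\bar V\Gamma_L)+o(l).$$

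We choose $\Gamma_L/l$ so small that this is at most $\vartheta l_c/2$ for all $c$ and large $l$. If $\chi_c(x_{i_k})\ne0$, then (4) and (18), applied at time $k$, give

$$
E_c(\beta^p)/l_c+\vartheta\le\tfrac14(1+r^2)s_k^2+2\vartheta\le\tfrac14(1+3r)s_k^2 .
$$

As $\gamma_k=s_k^2/2$, this step contributes at least $2/(1+3r)$ to (21).

At most $\eta l$ full steps are not calm, and boundedly many calm steps lie outside blocks. Combining (20) and (21), and letting $l\to\infty$ and then $\eta\to0$, proves the theorem. ∎

**Proof of Theorem 3** Scaling $y$ and $\beta^0$ by a common positive factor does not affect the selected pairs, so assume $E(\beta^0)=l$. By (3), $v>2\sqrt\delta$ as long as $E>\delta l$. Theorem 10 with $\epsilon=2\sqrt\delta$ bounds the number of iterations by

$$
\frac{1+3r}2\;l\,\ln\Big(2+\frac{2\kappa}{r\delta}\Big)+o(l).
$$

The bound is uniform because $y$ and $\beta^0$ may be chosen arbitrarily for each $l$. Taking $r=1$ gives the first assertion. The bound applies again after each reduction by the factor $\delta$. Letting $l\to\infty$, then $\delta\to0$, and then $r\to0$ gives (2). ∎

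**Proof of Theorem 4** Part 1 is Theorem 10 with $r=1$.

For part 2, we first show that the support vectors are spread. At the solution, $\alpha_t/2\ge1-y_t(w_{\beta^*}(x_t)+b^*)$ for all $t$. Sum this over a set $S$ from Definition 2. By (17), the result is $\sum_S\alpha_t\ge2|S|-o(l)$. Since $\|\alpha\|_2^2\le16l$, the Cauchy–Schwarz inequality shows that $S$ contains $\Omega(l)$ support vectors.

We now use the following fact from Fan et al. (2005, Theorem 5 and Equations (39)–(40)). If $Q$ is positive definite and the solution is nondegenerate, then after finitely many iterations:

- the variables that are bounded at the solution stay at their optimal values;
- every violating pair consists of the other variables;
- these other variables stay strictly within their bounds.

This applies to $C=\infty$ because the level sets of $f$ are bounded. From that time on, the algorithm coincides with WSS 2 in case (LS) on the support vectors, and Theorem 3 applies. ∎

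## 5. Comparison with Other Selections

### 5.1 A Separation on the Same Data

In this subsection we return to the original scaling. Suppose that $X=-X$, that $K(-x,-x')=K(x,x')$, and that $\rho(x,-x)\ge\rho_0>0$ on $X$. This holds for any Matérn kernel and any symmetric $X$ not containing the origin.

Call the data *mirrored* if $(x_{2t},y_{2t})=(-x_{2t-1},-y_{2t-1})$ for all $t$. Adding mirror images to overlapping data keeps them overlapping, so Theorems 3 and 4 still apply.

**Theorem 11** *Let the data be mirrored and overlapping, let $\beta^0=0$, and let $\epsilon\le1/2$. Put $C=\infty$ in case (LS). If ties are broken toward the larger index, WSS 1 needs at least*

$$
\big(c_0-o(1)\big)\,\rho_0^2\,\min\{C,1/\nu\}\;l/40
$$

*iterations. Here $c_0=\liminf|S|/l>0$, with $S$ as in Definition 2 for the ball $X$. If $C\rho_0^2\ge12$, at least a third of the steps are full.*

**Proof** Suppose $\beta_{2t}=-\beta_{2t-1}$ for all $t$. Mirroring then negates $g$ and exchanges $I_{\rm up}$ with $I_{\rm low}$. So WSS 1 selects an example and its mirror image, and the symmetry persists. (Preservation of symmetries by SMO is also studied by Gnecco, 2016.)

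Thus $a_k\ge\rho_0^2$ in every step. If $\Lambda$ is the total length of the first $T$ steps, then

$$
\frac{\rho_0^2\Lambda^2}{2T}\le\sum_k\frac{a_k\lambda_k^2}2\le-f(\beta^T)\le\|\beta^T\|_1\le2\Lambda .
$$

Hence $\Lambda\le4T/\rho_0^2$.

Let $A=\min\{C,1/\nu\}$. Let $\tilde\beta$ equal $Ay_t$ on $S$ and zero elsewhere. It is feasible, and $f(\tilde\beta)\le-A|S|/2+o(l)$. If $v_T\le\epsilon$, convexity and the sign rule give

$$
\tfrac12A|S|-2\Lambda-o(l)\le f(\beta^T)-f(\tilde\beta)\le\tfrac\epsilon2\big(A|S|+2\Lambda\big).
$$

So $\Lambda\ge A|S|/10-o(l)$, which proves the first claim.

A truncated step puts both members of its pair at a bound. Either the previous step on that pair was full, or the step starts at the opposite bound and has length $C$. There are at most $\Lambda/C\le T/3$ steps of the second kind. So at least $T/3$ steps are full. ∎

For least squares SVMs on these data, WSS 1 therefore needs $\Omega(l/\nu)$ iterations for small $\nu$. At fixed tolerance, WSS 2 needs $O(l\log(1/\nu))$.

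### 5.2 Sharp Worst-Case Orders

For each selection, consider $\limsup_l T_l/l$, where $T_l$ is the number of iterations needed to reduce the gap by the factor $\delta$ in case (LS). Take the supremum over local kernels, sets $X$, shifts $\nu$, spread data and starting points for which the curvature ratio is at most $\kappa$.

**Theorem 12** *For $\kappa\ge4$ and $\delta\le1/23$, this supremum has the following order, with absolute constants.*

| Selection | Iterations per example |
|---|---|
| WSS 1 | $\Theta(\kappa\log(1/\delta))$ |
| WSS 2 | $\Theta(\log(\kappa/\delta))$ |
| Full check | $\Theta(\log(1/\delta))$ |

**Proof** We again scale so that $\nu=1/2$.

*Upper bounds.* By (3), a step of WSS 1 gains at least $v^2/(2\kappa)\ge2E/(\kappa l)$. WSS 2 is covered by Theorem 3.

For the full check, scale the current problem so that $E=l$, and let $s^2/2$ be the gain. If $v>2\sqrt\kappa$, the gain exceeds $2$. Otherwise, summing (18) over the partition in Theorem 10 gives $l\le(1+r^2)s^2l/4+o(l)$, for any fixed $r$. So every step gains at least $(2-o(1))E/l$.

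*Lower bounds.* We take $\beta^0=0$ and prescribe $g=y$. On a finite set $X$, every positive definite kernel is local.

(a) Let $X$ be one point, where the three selections coincide. Give $n$ examples the value $2$ and $2n$ examples the value $-1$. A step replaces a largest and a smallest value by their average. A round of $n$ steps multiplies this pattern by $-1/2$, up to permutation, and divides $E$ by four. So every selection needs at least $(l/3)\lfloor\log_4(1/\delta)\rfloor$ steps.

(b) Add a second point at squared distance $\kappa-1$. Place there $n$ examples with value $-2$ and $n$ with value $-4$. In round $h=0,1,\dots$ of (a), the index $i$ lies at the first point. The best $b_{ij}/\sqrt{a_{ij}}$ is $3\cdot2^{-h}$ for $j$ at the first point, and at most $6/\sqrt\kappa$ for $j$ at the second. So WSS 2 completes all rounds with $2^h<\sqrt\kappa/2$ before using the second point.

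Until then $E\ge2n$, since pairing the examples at the second point would gain $2n$. Initially $E\le45n$ by (3). Hence WSS 2 needs at least $(l/5)(\log_4\kappa-1)$ steps. Together with (a), this gives its lower bound.

(c) For WSS 1, use the same two points, with an even number $n=l/2$ of examples at each. Let $\tau\in(0,1)$ solve

$$
\tau^n=1-(1+\tau^{n-1})/\kappa ,
$$

and put $z_h=(-\tau)^h$. Assign the values $z_h-z_{n-1}$, $0\le h<n$, at the first point, and their negatives at the second.

The unique maximal violating pair consists of the two examples with $h=0$, and $\lambda=2(1+\tau^{n-1})/\kappa$. Up to a common constant, the step lowers all values at the first point by $\lambda(\kappa-1)/2=z_n-z_{n-1}$. It lowers the selected value by a further $\lambda/2=z_0-z_n$. The changes at the second point are opposite.

The new values are $\pm(z_h-z_n)$, $1\le h\le n$. After a permutation within each point, they are $-\tau$ times the old ones. The gap is a quadratic form in $g$ that is invariant under such permutations and under adding constants. So for all $k$,

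$$
\frac{E(\beta^k)}{E(\beta^0)}=\tau^{2k}\ge\Big(1-\frac2\kappa\Big)^{4k/l}\ge\exp\Big(-\frac{8k}{(\kappa-2)l}\Big).\qquad\blacksquare
$$

Example (c) also occurs for L2-loss SVMs. Give each label to half of the examples at each point. Then $\beta^*=y/\nu$ is interior, and a sufficiently small multiple of the error in (c) generates an orbit that never meets a bound. Thus WSS 1 can have a local rate that is slower than (2) by a factor of order $\kappa$ in the exponent.

## 6. Discussion and Conclusions

For least squares and L2-loss SVMs with Matérn kernels, the question of Fan et al. (2005) has a positive answer. In the least squares case, second order information reduces the dependence on the regularization parameter from a linear factor to an additive logarithm. In the worst case, that logarithm is also all that WSS 2 loses by not checking every pair.

The results have three limits.

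1. **They are asymptotic.** The parameters are fixed while $l\to\infty$. The choice of scales gives no practically useful threshold for $l$.

2. **Truncated steps are not counted in Theorem 4(1).** For the standard SVM, the shift $\nu=\epsilon/C$ changes each gradient entry by at most $\epsilon$. With this shift we obtain $O(l\log(C/\epsilon))$ full steps for large $C$, against $\Omega(Cl)$ for WSS 1 on mirrored data. This does not bound the total number of iterations, and $\nu=0$ is not covered.

3. **The rates are not proved for the RBF kernel.** That kernel is universal but in general not local. Theorem 5 does apply to it. In case (LS), with $|y_t|\le1$ and $\beta^0=0$, it implies that the alternative stopping test $b_{ij}\le\epsilon$ of Fan et al. (2005, Equation (23)) is met within $(2/\epsilon^2+o(1))l$ iterations, whatever $\nu$ is. Indeed, in the scaling of Section 3, all but $o(l)$ earlier steps gain at least $\epsilon^2/(2+2r^2)$, for any fixed $r$. For WSS 2 this test is weaker than $v\le\epsilon$. Whether Theorem 3 holds for the RBF kernel remains open.

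## Appendix A. Matérn Kernels Are Local: the Proof

On $\mathbb R^d$, the Hilbert space of a Matérn kernel has norm proportional to $\|W\hat w\|_{L^2}$, where $W(\xi)=(c^2+|\xi|^2)^{s/2}$ with $c>0$ and $s>d/2$ (Wendland, 2005, Chapter 10). It contains $C_c^\infty(\mathbb R^d)$.

Under $w\mapsto W\hat w$, multiplication by $\chi$ becomes, up to a constant, the integral operator with kernel $\hat\chi(\xi-\zeta)W(\xi)/W(\zeta)$. Since $W(\xi)/W(\zeta)\le(1+|\xi-\zeta|/c)^s$, it is bounded by Young's inequality. The difference between this operator and its adjoint has kernel

$$
\hat\chi(\xi-\zeta)\Big(\frac{W(\xi)}{W(\zeta)}-\frac{W(\zeta)}{W(\xi)}\Big).
$$

The part with $|\zeta|\le R$ is Hilbert–Schmidt. The remaining part has norm at most

$$
\int|\hat\chi(z)|\sup_{|\zeta|>R}\Big|\frac{W(\zeta+z)}{W(\zeta)}-\frac{W(\zeta)}{W(\zeta+z)}\Big|\,dz,
$$

which tends to zero as $R\to\infty$ by dominated convergence. So the difference is compact.

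The space $H$ on $X$ is isometric to the orthogonal complement of the functions vanishing on $X$. Under this isometry, $\mathsf M_\chi$ and its adjoint are the compressions of the corresponding operators on $\mathbb R^d$. Boundedness and compactness are preserved. ∎

## Appendix B. Random Samples

Let the examples be independent and identically distributed, and let $X$ be the support of $x$. Every ball has positive probability, and it suffices to consider countably many balls. So the data are almost surely spread.

Suppose also that $P(x)=P(y=1\mid x)$ lies in $(0,1)$. We may generate a label by marking the example with probability $2\min\{P(x),1-P(x)\}$. Marked examples receive an independent fair sign, and the others receive the more likely label.

Divide a given ball into $o(l)$ pieces of $\rho$-diameter at most $r_l\to0$. Pair the marked examples within each piece without looking at their signs, and let $S$ consist of the pairs with different labels. Then $\sum_Sy_t=0$, and $|S|/l$ converges in probability to a positive constant. Moreover,

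$$
\sum_{t\in S}y_tK(x_t,\cdot)=\sum_{\text{pairs }(t,t')}\frac{y_t-y_{t'}}2\big(K(x_t,\cdot)-K(x_{t'},\cdot)\big).
$$

The terms on the right are conditionally independent and centered. So the expected squared norm is at most $r_l^2l$.

Every subsequence therefore has a further subsequence along which the data are almost surely overlapping. Our proofs apply along subsequences, so their conclusions hold with probability tending to one.
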